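# What chunking buys: sharp resource trade-offs for ReLU HyperDeepONets on Sobolev classes

Claude

*Autonomous unpublished manuscript*

## Abstract

An operator surrogate on a small device is limited both in what it can store and in what it can compute per query. HyperDeepONet addresses these limits by generating a target network with a hypernetwork. Its chunked version calls one hypernetwork several times. We determine what these models can achieve when both networks are fully connected ReLU networks with unrestricted real weights, and the operator lies in the unit ball of $C^r$ functions of $m$ sensor values and a $d$-dimensional query. Fix $r,m,d$ and put $n=m+d$. With $P$ learnable parameters, $C\le P$ chunks and $T\le CP$ target parameters, the optimal worst-case error is, up to constant factors,

$$T^{-2r/d}+\min\Big\{(PT)^{-r/n},\;P^{-2r/n}+(C^2PT)^{-r/(2d)}\Big\}.$$

Accuracy $\epsilon$ therefore costs $\Theta(\epsilon^{-n/(2r)})$ learnable parameters without chunking and $\Theta(\epsilon^{-n/(3r)})$ with it. We also determine the error, up to a logarithmic factor, under depth limits on both networks that are at least logarithmic in their sizes.

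## 1 Introduction

Operator learning replaces repeated numerical solves by a trained map between function spaces. When that map must run in real time, two costs matter. One is the number of parameters that are trained and stored. The other is the size of the network evaluated at each query point.

DeepONet (Lu et al., 2021) writes the output function as a linear combination of learned basis functions. Shift-DeepONet (Hadorn, 2022) and NOMAD (Seidman et al., 2022) use nonlinear reconstructions. Lee, Cho and Hwang (2023) observed that each of these models lets the input function control part of a target network. Their HyperDeepONet lets it control all of the target network. They also tested a chunked version, which produces the target parameters in pieces. On Burgers' equation, with about 115,000 learnable parameters, they report errors of 0.0391 for DeepONet, 0.0196 for HyperDeepONet and 0.0066 for the chunked model.

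Their theory leaves open whether generating weights saves parameters. The lower bound for the trunk net of DeepONet and the upper bound for the target network of HyperDeepONet have the same order, $\epsilon^{-d/r}$. The hypernetwork, which holds all the learnable parameters, is not counted. For chunking, the available guarantee is universality.

In this work we answer the question for ReLU networks, on the operator class used by Lee et al. The contributions are the following.

- We find the exact order of the worst-case error as a joint function of the learnable parameters, the target size and the number of chunks (Theorem 1). We extend it, up to a logarithmic factor, to depth limits of at least logarithmic order (Theorem 2).

- We show that chunking changes the exponent of the parameter count (Corollary 1). DeepONet, Shift-DeepONet, NOMAD and the plain HyperDeepONet all need $\Omega(\epsilon^{-n/(2r)})$ learnable parameters. The chunked model needs $\Theta(\epsilon^{-n/(3r)})$. If the target network must have the smallest possible order of size, chunking gives a polynomial saving exactly when $m<2d$.

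- We identify a limit on how much information a fully connected hypernetwork can pass to its target in one call (Lemma 2(c)), and we give a construction that attains it.

- For polynomial operators that are not affine in the query, we prove a quadratic saving with weights from a fixed finite set (Theorem 3).

## 2 Related work

Hypernetworks were introduced by Ha et al. (2017). Von Oswald et al. (2020) developed chunk embeddings and proved a universality statement for them. Zhou (2026) notes that learned chunk embeddings force $P=\Omega(\sqrt T)$. Galanti and Wolf (2020) obtain targets of size $O(\epsilon^{-d/r})$ under assumptions on best approximations. They bound the hypernetwork only when a smooth selection of weights with low-dimensional range is assumed to exist. Lanthaler and Stuart (2023) study parameter lower bounds for operator classes with infinite-dimensional inputs. Here the number of sensors is fixed.

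For an ordinary ReLU network with $P$ parameters, the optimal error on the $C^r$ ball in dimension $n$ is of order $P^{-2r/n}$ (Yarotsky, 2018; Yarotsky and Zhevnerchuk, 2020; Siegel, 2023). Nagler (2026) gives optimal rates in width and depth. The upper bounds use the bit extraction of Bartlett et al. (1998). The lower bounds count sign patterns of polynomials (Goldberg and Jerrum, 1995; Bartlett et al., 1998). We use both techniques.

It is known that reusing weights can improve rates. Shen et al. (2022) obtain exponents above the quadratic one for Lipschitz functions with nested networks. Zhang et al. (2023) approximate by iterating one fixed block, and our cubic exponent uses this mechanism.

The closest result is due to Zhang (2026). For Hölder exponent $\alpha\le1$, he proves the sharp rate $(T\min\{k,T\})^{-\alpha/d}$ when $T$ weights are a fixed affine image of a $k$-dimensional code. There the generator is free of charge, and the code is chosen separately for each function. He points out that a theory of hypernetworks needs a budget for the generator. In our setting the generator is counted in full, and it must itself compute the weights from the sensor values.

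## 3 Operator learning

### 3.1 Problem setting

Following Lee et al. (2023), we represent an input function $u$ by its sensor values $x\in[-1,1]^m$. We write the output at $y\in[-1,1]^d$ as $\mathcal G(u)(y)=\mathcal O(x,y)$. The positive integers $r,m,d$ are fixed, and $n=m+d$. We assume that $\mathcal O$ belongs to

$$\mathcal W_{r,n}=\Big\{f\in C^r([-1,1]^n):\sum_{|\mathbf k|\le r}\|\partial^{\mathbf k}f\|_\infty\le1\Big\}.$$

### 3.2 HyperDeepONet and its chunked variant

A *network* alternates affine maps with $\sigma(t)=\max\{t,0\}$. It is fully connected and has no skip connections. Its *size* counts all weights and biases, including those equal to zero. Its *depth* is the number of affine maps.

**Definition 1 (Chunked HyperDeepONet).** A model with $C$ chunks consists of:

- a network $H:\mathbb R^{m+d_z}\to\mathbb R^c$, the hypernetwork;
- embeddings $z_1,\dots,z_C\in\mathbb R^{d_z}$;
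- a target network $\mathrm{NN}(\cdot\,;\Theta):\mathbb R^d\to\mathbb R$;
- a fixed injective assignment of the target parameters to coordinates of $(H(x,z_1),\dots,H(x,z_C))$.

The assignment defines $\Theta(x)$, and the output is $\mathrm{NN}(y;\Theta(x))$. The *learnable parameters* are those of $H$ and the entries of the embeddings. We require $d_z\ge1$ if $C>1$.

The case $C=1$ is the plain HyperDeepONet, since a single embedding can be absorbed into the biases. Surplus outputs are discarded. Our constructions generate at most a constant multiple of the values they use.

## 4 Complexity of the chunked HyperDeepONet

### 4.1 Notations and definitions

An *architecture* fixes everything in Definition 1 except the values of the learnable parameters. Write $\mathcal F$ for the set of functions that it realizes. For $1\le q\le\infty$, let

$$E_q(P,T,C,L,D)=\inf_{\mathcal F}\ \sup_{\mathcal O\in\mathcal W_{r,n}}\ \inf_{f\in\mathcal F}\|f-\mathcal O\|_{L^q}.$$

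The first infimum is over architectures with at most $P$ learnable parameters, target size at most $T$, at most $C$ chunks, hypernetwork depth at most $L$ and target depth at most $D$. We also allow $\mathcal F=\{0\}$, so that very small budgets make sense. The norm uses the uniform probability measure on $[-1,1]^n$.

Depth never exceeds size. The number of chunks and their length are each at most $P$. It therefore suffices to consider

$$1\le C\le P,\qquad 1\le L\le P,\qquad 1\le D\le T\le CP.\tag{1}$$

With no depth limits we write $E_q(P,T,C)=E_q(P,T,C,P,T)$. Logarithms have base two. Implied constants depend only on $r,m,d$ unless stated otherwise.

### 4.2 The optimal error

**Theorem 1 (Sharp trade-off).** For all $1\le C\le P$, $1\le T\le CP$ and $1\le q\le\infty$,

$$E_q(P,T,C)\asymp T^{-2r/d}+\min\Big\{(PT)^{-r/n},\;P^{-2r/n}+(C^2PT)^{-r/(2d)}\Big\}.$$

The right side is the case $L=P$, $D=T$ of

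$$\rho=(TD)^{-r/d}+\min\Big\{(PD)^{-r/n},\;(PL)^{-r/n}+(C^2PD)^{-r/(2d)}\Big\}.$$

**Theorem 2 (Limited depth).** For all budgets satisfying (1) and all $1\le q\le\infty$,

$$E_q(P,T,C,L,D)\gtrsim \rho\,(\log 2P)^{-r/d}.$$

There is a constant $a$ such that $E_q(P,T,C,L,D)\lesssim\rho$ whenever also $L\ge a\log 2P$ and $D\ge a\log 2T$.

The terms of $\rho$ have the following meaning. At accuracy $\epsilon$, one output function contains about $\epsilon^{-d/r}$ bits, and the operator contains about $\epsilon^{-n/r}$ bits. The first term says that the target must be able to represent one output function. The minimum then chooses between two strategies.

In the first strategy, the hypernetwork hands over stored numbers, and the target reads about $D$ bits from each. The model holds about $PD$ bits.

In the second, the hypernetwork itself reads about $L$ bits from each parameter. The model holds about $PL$ bits, but a whole output function must now be transmitted to the target. One call transmits only about $\sqrt{PD}$ bits. To see why, cut the hypernetwork at its last hidden layer of width at most $\tau$. The target can read about $\tau D$ bits from the numbers crossing the cut. The neurons fed by the later, wider layers number at most $P/\tau$, and each contributes at most one bit. Balancing the two contributions gives $\sqrt{PD}$.

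The theorems show that no other strategy does better in order, apart from the logarithmic factor in Theorem 2. The proofs are in Appendices B and C.

## 5 Comparison of the models

**Number of learnable parameters.** Taking $T=CP$ in Theorem 1 gives error $\asymp(CP^2)^{-r/n}$. Thus $C$ chunks are worth a factor $\sqrt C$ in learnable parameters. The next result lists the consequences under several constraints.

**Corollary 1.** As $\epsilon\to0$, the least number of learnable parameters that gives error $\epsilon$ on $\mathcal W_{r,n}$ is of order $\epsilon^{-\alpha/r}$, with $\alpha$ as in the table. Here $A$ is any sufficiently large constant, on which the implied constants may depend. The first two rows hold up to constants, and the last two up to logarithmic factors.

| Constraint | Plain | Chunked |
|---|---|---|
| None | $n/2$ | $n/3$ |
| Target size $\le A\epsilon^{-d/(2r)}$, the least possible order | $\min\{m+\frac d2,\ \max\{\frac n2,\frac{3d}2\}\}$ | $n/2$ |
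| Target depth $\le A\log(1/\epsilon)$ | $\min\{n,\ \max\{\frac n2,2d\}\}$ | $\max\{\frac n2,\frac{2d}3\}$ |
| Both depths $\le A\log(1/\epsilon)$ | $n$ | $n$ |

DeepONet, Shift-DeepONet and NOMAD, as formulated by Lee et al. (2023) and built from ReLU networks, need $\Omega(\epsilon^{-n/(2r)})$ parameters.

**Smallest target network.** In the second row, the plain exponent equals $m+d/2$ for $m\le d$. It stays at $3d/2$ for $d\le m\le2d$, and equals $n/2$ for $m\ge2d$. A plain HyperDeepONet can therefore attain its smallest target size and its smallest parameter count together exactly when $m\ge2d$. A chunked model attains that pair of orders for every $m$ and $d$.

**Finite precision.** The constructions above store many bits in single parameters. Chunking can also save parameters without doing so.

**Theorem 3 (Weights from a finite set).** Let $\mathcal O$ be a polynomial such that $\mathcal O(x,\cdot)$ is not affine for some $x\in[-1,1]^m$. For large $P$ and $1\le C\le P$, the infimum of the uniform error over models with at most $P$ learnable parameters and at most $C$ chunks is $2^{-\Theta(CP)}$. The upper bound holds with all learnable parameters in a finite set. This set and the constants depend only on $\mathcal O$.

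For these operators the plain model needs $\Theta(\log(1/\epsilon))$ parameters, even with arbitrary real weights. The chunked model needs $\Theta(\sqrt{\log(1/\epsilon)})$. Both results of this section are proved in Appendix D.

## 6 Conclusion and discussion

On $\mathcal W_{r,n}$, generating all the weights of a ReLU target network does not improve on the parameter exponent of an ordinary network. Reusing the generator does, and Theorem 1 gives the exact order of the gain.

These are statements about representation in exact arithmetic, and they do not address training. If each learnable parameter has $b$ bits, Lemma 3 forces $Pb\gtrsim\epsilon^{-n/r}$ for every fixed architecture. The last row of the table shows that chunking has no polynomial worst-case advantage when both networks are shallow. The gains that Lee et al. observed with few layers therefore need a further explanation, such as the structure of the equations or the optimization.

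We leave open the dependence of the constants on $m$, the logarithmic gap in Theorem 2, and the corresponding law for smooth activations such as tanh.

## A Notations

For an integer $Q\ge4$, the number of grid points per axis, put

$$K=Q^m,\qquad M=Q^d,\qquad N=KM=Q^n.$$

Define

$$\mathcal Q(P,T,C,L,D)=\min\Big\{(TD)^{1/d},\ \max\big\{(PD)^{1/n},\ \min\{(PL)^{1/n},(C^2PD)^{1/(2d)}\}\big\}\Big\}.$$

Then $\mathcal Q\ge1$ and $\rho\asymp\mathcal Q^{-r}$. The inequality $Q\le\mathcal Q$ is equivalent to

$$M\le TD\quad\text{and}\quad\big[\,N\le PD\ \text{ or }\ (N\le PL\text{ and }M^2\le C^2PD)\,\big].\tag{2}$$

The *sign* of a number records whether it is positive. The symbol $[\,\cdot\,]$ around a condition denotes its indicator in the constructions.

## B Lower bounds

We use Warren's bound in the following form (Anthony and Bartlett, 1999, Theorem 8.3). Any $s\ge v$ polynomials of degree at most $\delta\ge1$ in $v$ variables have at most $2(2es\delta/v)^v$ joint sign patterns. Hence there are at most $(11s\delta)^v$ patterns for all $s,v\ge1$.

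The first lemma restates the counts of Goldberg and Jerrum (1995) and Bartlett et al. (1998).

**Lemma 1.** Consider $S$ evaluations of a network of size at most $W$ and depth at most $D$. Suppose that, in each evaluation, the inputs and parameters are polynomials of degree at most $\delta\ge1$ in a common vector $\xi\in\mathbb R^v$. As $\xi$ varies, the logarithm of the number of joint sign patterns of all pre-activations and outputs is

$$\lesssim v\min\{W+\log(2S\delta),\ D\log(2SW\delta)\}.$$

*Proof.* Once the signs of the earlier neurons are fixed, a pre-activation or output is a polynomial of degree at most $(W+1)\delta$. There are at most $W$ neurons, so at most $2^W$ such polynomials can arise per evaluation. Their signs determine the pattern. Warren's bound gives the first estimate.

For the second, fix the signs in all earlier layers. The next layer then involves at most $SW$ polynomials. Apply Warren's bound and multiply over the layers. ∎

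**Lemma 2.** Fix an architecture within the budgets (1). Let $X\subset\mathbb R^m$ and $Y\subset\mathbb R^d$ have $K$ and $M$ points. Let $\Pi$ be the number of sign patterns that the architecture realizes on $X\times Y$. Then

(a) $\log\Pi\lesssim KT\min\{T+\log N,\ D\log(TN)\}$.

Suppose also that $P\le N$. Put $\bar D=\min\{T+\log N,\,D\log N\}$ and $\bar L=\min\{P+\log N,\,L\log N\}$. Then

(b) $\log\Pi\lesssim P\bar D+P\bar L$,

(c) $\log\Pi\lesssim P\bar D+KC\sqrt{P\bar D}$.

*Proof.* (a) For each $x\in X$, treat the target parameters as free variables and apply Lemma 1 to the $M$ evaluations. Multiply over $x$.

(b) We have $C\le N$ and $T\le N^2$. Apply Lemma 1 to the at most $KC$ evaluations $H(x,z_j)$, with the learnable parameters as variables. This gives $2^{O(P\bar L)}$ patterns. On each pattern, all generated parameters are polynomials of degree at most $P+1$. Lemma 1, applied to the $N$ evaluations of the target, gives a further factor $2^{O(P\bar D)}$.

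(c) Put $\tau=\sqrt{P/\bar D}$. Let $\ell$ be the last hidden layer of $H$ with width at most $\tau$, or $\ell=0$ if there is none. If $\ell\ge1$, replace the outputs of this layer, in every evaluation of $H$, by independent real variables. This can only enlarge the set of patterns on $X\times Y$. Together with the learnable parameters, there are now $v\le P+KC\tau$ variables.

If layer $\ell+1$ is hidden, Lemma 1 with depth one shows that it has $2^{O(v\log N)}$ joint patterns. Note that $\log N\le\bar D$.

Every hidden neuron beyond layer $\ell+1$ has more than $\tau$ incoming weights. There are therefore at most $P/\tau$ such neurons. They have at most $2^{KCP/\tau}$ joint patterns.

With all these signs fixed, the generated parameters are polynomials of degree at most $P+1$ in the $v$ variables. By Lemma 1, the target contributes a factor $2^{O(v\bar D)}$. Thus

$$\log\Pi\lesssim(P+KC\tau)\bar D+KCP/\tau=P\bar D+2KC\sqrt{P\bar D}.\qquad∎$$

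The next lemma is the usual bump construction. It averages over grid shifts, as in Siegel (2023).

**Lemma 3.** There is a constant $\kappa>0$ with the following property. Suppose that a set of continuous functions approximates every member of $\mathcal W_{r,n}$ within $\kappa Q^{-r}$ in $L^1$. Then it realizes at least $e^{N/16}$ sign patterns on some product $X\times Y$ with $|X|=K$ and $|Y|=M$.

*Proof.* Choose a smooth $\psi$ supported in $(0,1)^n$ and equal to $1$ on $[1/4,3/4]^n$. For signs $s_i\in\{\pm1\}$, indexed by $i\in\{0,\dots,Q-1\}^n$, put

$$f_s(z)=\kappa_0Q^{-r}\sum_i s_i\,\psi\big(Q(z+\mathbf 1)/2-i\big).$$

For a small constant $\kappa_0$, every $f_s$ lies in $\mathcal W_{r,n}$. Set $\kappa=2^{-n-3}\kappa_0$ and choose an approximant $g_s$ of each $f_s$.

For $\zeta\in[1/4,3/4]^n$, consider the product grid of points $-\mathbf 1+2(i+\zeta)/Q$. A wrong sign of $g_s$ at such a point causes an error of at least $\kappa_0Q^{-r}$. These grids sweep out a set of measure $2^{-n}$. Hence the fraction of wrong signs, averaged over $\zeta$ and $s$, is at most $1/8$.

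For some $\zeta$, at least half of the vectors $s$ therefore have at most $N/4$ wrong signs. By Hoeffding's inequality, one pattern is within Hamming distance $N/4$ of at most $2^Ne^{-N/8}$ vectors. So there are at least $e^{N/8}/2$ patterns. This is at least $e^{N/16}$ because $N\ge16$. ∎

*Proof of the lower bounds in Theorems 1 and 2.* It suffices to treat $q=1$. Suppose that $E_1<\kappa Q^{-r}$. By Lemma 3, some admissible architecture satisfies $N\lesssim\log\Pi$ on a product grid.

Lemma 2(a) gives $M\lesssim T^2+T\log N$. Since $\log N\lesssim\sqrt M$, it follows that $M\lesssim T^2$. Thus $\log N\lesssim\log 2T\lesssim\log 2P$. Put

$$D'=\min\{T,D\log2P\},\qquad L'=\min\{P,L\log2P\}.$$

Then $\bar D\lesssim D'$ and $\bar L\lesssim L'$, and Lemma 2(a) gives $M\lesssim TD'$.

If $P>N$, then $N\le PD'$. Otherwise, Lemma 2(b) and (c) show that either $N\lesssim PD'$, or both $N\lesssim PL'$ and $M\lesssim C\sqrt{PD'}$. In every case,

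$$Q\le A_0\,\mathcal Q(P,T,C,L',D')$$

for a constant $A_0$. Taking the least integer $Q\ge4$ that violates this inequality gives

$$E_1\gtrsim\mathcal Q(P,T,C,L',D')^{-r}.$$

For Theorem 1 we have $L'=P$ and $D'=T$. For Theorem 2, use $\mathcal Q(P,T,C,L',D')\le(\log2P)^{1/d}\mathcal Q(P,T,C,L,D)$. ∎

## C Upper bounds

Throughout this appendix, $Q$ is a power of four with $Q\ge\max\{4,2r\}$.

### C.1 Narrow networks as programs

A *program* has a bounded number of real variables. A *step* replaces one variable by $\ell(v)$ or $\sigma(\ell(v))$, where $\ell$ is an affine function of the variables.

Store each variable $v$ in the two neurons $\sigma(v)$ and $\sigma(-v)$. A step is then one layer of bounded width. Its parameters depend only on that step, and they depend affinely on the constant term of $\ell$. A program with $s\ge1$ steps is thus a network of size and depth $O(s)$. We use the following operations.

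**Conditions.** Minima, maxima and absolute values take $O(1)$ steps. For an integer $p$, we have $[p\ge1]=\min\{1,\sigma(p)\}$. For $\beta\in\{0,1\}$, the *gate*

$$\max\{-B\beta,\min\{v,B\beta\}\}$$

equals $\beta v$ if $|v|\le B$. When $\beta=0$, it equals zero for every $v$. So updates of bounded quantities can be made conditional in $O(1)$ steps. Binary long division then divides an integer in $[0,N]$ by a fixed positive integer, with remainder, in $O(\log Q)$ steps.

**Words.** As in Siegelmann and Sontag (1995), we store bit strings in base four. A *word* is a finite sum $\omega=\sum_j2b_j4^{-j}\in[0,1)$ with $b_j\in\{0,1\}$. Its first bit is $b_1=\min\{1,\sigma(4\omega-1)\}$. The update $\omega\leftarrow4\omega-2b_1$ removes that bit. We call this a *pop*.

**Polynomials.** For $t\in[0,1]$, start from $(u,v,s)=(t,1,t)$ and repeat

$$u\leftarrow\tfrac12\min\{u,v-u\},\qquad v\leftarrow v/4,\qquad s\leftarrow s-u.\tag{3}$$

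After $j$ rounds, $s$ is the piecewise linear interpolant of $t^2$ with mesh $2^{-j}$ (Yarotsky, 2017). Hence $|s-t^2|\le4^{-j}$. Products reduce to squares by polarization and scaling. A fixed polynomial of bounded variables can therefore be computed within $O(4^{-j})$ by $O(1)$ such loops and $O(1)$ other steps.

**Tables.** This operation uses one wide layer. The neurons $\sigma(p-j)$, $0\le j<A$, followed by an affine map, can output any prescribed vectors in $\mathbb R^u$ at $p=0,\dots,A-1$. The size is $O(Au)$.

### C.2 Encoding the operator

Extend $\mathcal O\in\mathcal W_{r,n}$ to $\mathbb R^n$ with $C^r$ norm $O(1)$. This can be done by higher-order reflection in each coordinate (Hestenes, 1941) and a cutoff. Put $h=4/Q$, and let $F(i)$ be a nearest integer to $h^{-r}\mathcal O(-\mathbf 1+hi)$ for $i\in\mathbb Z^n$. If $\Delta$ is the forward difference in the last coordinate, then

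$$|F|\lesssim Q^r,\qquad|\Delta^rF|\lesssim1.$$

Give the node $i\in\{0,\dots,Q-1\}^n$ the *address* $\sum_li_lQ^{n-l}$. For a power of two $\lambda\le N$, a *block of length $\lambda$* is an address interval $[j\lambda,(j+1)\lambda)$. The blocks of length $M$ are the *slices*, on which the first $m$ coordinates are fixed.

Let $J$ be the largest power of two not exceeding $\log Q$. A block of length $J$ lies on a line in the last coordinate. We encode it by two lists:

1. the numbers $F,\Delta F,\dots,\Delta^{r-1}F$ at its first node, with $O(J)$ bits each;
2. the numbers $\Delta^rF$ at its $J$ nodes, with $O(1)$ bits each.

Pad this code to exactly $\gamma J$ bits, where $\gamma$ is a constant integer. Coding by small increments goes back to Kolmogorov and Tikhomirov (1959), and is used for networks by Yarotsky and Zhevnerchuk (2020).

The code of a longer block is the concatenation of these codes. A *word for a block* is any word whose bits begin with the code of that block.

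Given a word for a block of length $J$ and an offset $0\le p<J$, a program recovers $F$ at that offset in $O(J)$ steps. It first reads list 1 into $u_0,\dots,u_{r-1}$, using pops and Horner's rule. It then repeats the following $J$ times:

- read the next entry of list 2 into $u_r$;
- if $p\ge1$, set $u_j\leftarrow u_j+u_{j+1}$ for $j=0,\dots,r-1$, in that order;
- decrease $p$ by one.

The result is $u_0$.

### C.3 The target network

Define $\phi$ by the following requirement. For $t\in[j,j+1]$ with $j\in\mathbb Z$, the sum $\sum_i\phi(t-i)v_i$ is the Lagrange interpolant of the values $v_j,\dots,v_{j+r}$. Then $\phi$ is continuous, is piecewise polynomial with integer breakpoints, and vanishes outside $(-r,1)$.

Put $t=((x,y)+\mathbf 1)/h\in[0,Q/2]^n$. Tensor-product interpolation with $\phi$ is local, has bounded norm, and reproduces polynomials of degree below $r$. Taylor's theorem gives

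$$\Big|\mathcal O(x,y)-\sum_ih^rF(i)\prod_l\phi(t_l-i_l)\Big|\lesssim h^r.\tag{4}$$

Let $R=r+2$. For $\nu\in\{0,\dots,R-1\}^n$, put

$$\Phi_\nu(t)=\prod_{l=1}^n\ \sum_{j\equiv\nu_l\ (\mathrm{mod}\ R)}\phi(t_l-j).$$

Call $\nu$ *active at $(x,y)$* if $\Phi_\nu(t)\ne0$. In that case exactly one node $i_\nu\equiv\nu\pmod R$ contributes to (4), and it lies in $\{0,\dots,Q-1\}^n$. The sum in (4) is therefore

$$\sum_{\nu\text{ active}}\Phi_\nu(t)\,h^rF(i_\nu).\tag{5}$$

Call $\nu$ *active at $x$* if the first $m$ factors of $\Phi_\nu$ are nonzero. These factors then determine a slice, the *slice of $(x,\nu)$*.

**Computing the node.** For coordinate $l$, start from $i=\nu_l$. For $j=\log Q,\dots,0$, update

$$i\leftarrow i+R2^j\min\{1,\sigma(t_l-i-R2^j+r+1)\}.$$

Suppose that the $l$-th factor of $\Phi_\nu$ is nonzero. The argument of $\sigma$ is at least $1$ if the desired index is at least $i+R2^j$, and it is at most $0$ otherwise. So this binary search finds the index exactly, in $O(\log Q)$ steps.

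**Computing the weight.** For $j\in\{0,\dots,R-1\}$, define the periodic hat function

$$\theta_j(s)=\sigma(1-\operatorname{dist}(s,j+R\mathbb Z)).$$

For every $s\in[0,Q/2]$, the distance is computed exactly by starting from $v=|s-j|$ and applying $v\leftarrow\min\{v,R2^b-v\}$ for $b=\log Q,\dots,0$.

A continuous $R$-periodic piecewise polynomial $g$ with integer breakpoints can be written as

$$g=\sum_jg(j)\theta_j+\sum_j\theta_j\theta_{j+1}\,g_j(\theta_{j+1}),$$

with polynomials $g_j$ and indices modulo $R$. Indeed, on each unit interval, $g$ minus its linear interpolant vanishes at both ends. Hence $\Phi_\nu(t)$ is a fixed polynomial in the numbers $\theta_j(t_l)$.

**Lemma 4.** Let $k$ and $\lambda\ge J$ be powers of two with $M\le k\lambda\le N$. There is a target network of size $O(k+\lambda)$ and depth $O(\lambda)$ whose parameters are fixed affine functions of $x$ and of numbers $\omega_{\nu,j}$, $0\le j<k$, with the following property.

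For $\nu$ active at $x$, let the *window* be the block of length $k\lambda$ containing the slice of $(x,\nu)$. Suppose that, for each such $\nu$, the numbers $\omega_{\nu,0},\dots,\omega_{\nu,k-1}$ are words for the successive blocks of length $\lambda$ in the window. Then the output is within $O(Q^{-r})$ of $\mathcal O(x,y)$ for every $y\in[-1,1]^d$. The remaining numbers $\omega_{\nu,j}$ may be arbitrary.

*Proof.* The network has four parts. There are boundedly many $\nu$, and each has its own variables.

*Part (a).* Load $x$ through biases. Compute the numbers $\theta_j(t_l)$ and the address of each $i_\nu$. Write that address modulo $k\lambda$ as $a_\nu\lambda+b_\nu J+p_\nu$, with $0\le b_\nu<\lambda/J$ and $0\le p_\nu<J$. Set a counter to $\gamma Jb_\nu$. This takes $O(J)$ steps.

*Part (b).* Use one wide layer and a summation layer to compute

$$\omega_\nu=\sum_{j<k}\big(\sigma(a_\nu-j+\omega_{\nu,j})-2\sigma(a_\nu-j)+\sigma(a_\nu-j-\omega_{\nu,j})\big).$$

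If $\nu$ is active at $(x,y)$, the $j$-th summand equals $\sigma(\omega_{\nu,j}-|a_\nu-j|)$, so $\omega_\nu=\omega_{\nu,a_\nu}$. The wide layer lies between layers of bounded width, so this part has size $O(k)$. The biases and the incoming and outgoing weights of the neurons with index $j$ number $O(1)$. They are one fixed affine function of $j$ and $(\omega_{\nu,j})_\nu$.

*Part (c).* Perform $\gamma\lambda$ identical rounds. In each round and for each $\nu$, pop $\omega_\nu$ if its counter is at least one, and then decrease the counter. For active $\nu$, the result is a word for the block of length $J$ containing $i_\nu$.

*Part (d).* Decode at offset $p_\nu$ and multiply by $h^r$. Clip the result to a fixed interval containing all values of $h^rF$, and call it $V_\nu$. Evaluate $\sum_\nu\Phi_\nu(t)V_\nu$ within $h^r$, as a fixed polynomial in bounded variables. This takes $O(J)$ steps.

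If $\nu$ is active at $(x,y)$, then $V_\nu=h^rF(i_\nu)$. Otherwise $V_\nu$ is bounded and $\Phi_\nu(t)=0$. The polynomial therefore equals (5), and (4) completes the proof. ∎

### C.4 The hypernetwork

**Lemma 5.** Let $P,T,C,L,D$ be powers of two satisfying (1), with $L\ge\log P$ and $D\ge2\log T$. Suppose that (2) holds. Then one architecture with budgets $O(P),O(T),O(C),O(L),O(D)$ approximates every member of $\mathcal W_{r,n}$ uniformly within $O(Q^{-r})$.

*Proof.* From $Q\le M\le T^2\le P^4$ we get $J\le\log Q\le D$ and $\log Q\le4L$. Also $J\le Q\le\min\{M,\sqrt N\}$. By (2), one of the following three cases applies. In each, we generate the target of Lemma 4.

**Case 1: $N\le PD$ and $N\le P^2$.** Put

$$\lambda=\min\{D,\sqrt N\},\qquad k=\max\{\lambda,M/\lambda\}.$$

Then $M\le k\lambda\le N$. The inequality $M\le TD\le T^2$ gives $k\le T$. So the target has size $O(k)=O(T)$ and depth $O(D)$.

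We use one chunk. There are $A=N/(k\lambda)$ possible windows. For each $\nu$, the hypernetwork computes the number of the window from $x$ in $O(\log Q)$ steps. This is correct whenever $\nu$ is active at $x$.

Its last hidden layer holds $x$ and the $A$ table neurons for each $\nu$. The output layer produces the words, and hence all $O(k)$ target parameters. The size is $O(\log Q+Ak)$, and

$$Ak=N/\lambda=\max\{N/D,\sqrt N\}\le P.$$

The depth is $O(\log Q)=O(L)$.

**Case 2: $P^2<N\le PD$.** Put $k=P$ and $\lambda=N/P$, so that $k<\sqrt N<\lambda\le D$. There is only one window, and the words do not depend on $x$.

Parts (a), (b) and (d) have $O(P)$ parameters in total. Put them in one chunk. Divide part (c) into groups of $P$ rounds. This gives $\gamma\lambda/P\le\gamma C$ identical chunks, each of length $O(P)$.

Give the first chunk the embedding $z=1$ and all others $z=0$. The required output is an affine function of $(z,zx)$, and gates compute $zx$ in $O(1)$ steps. The hypernetwork has bounded depth and size $O(P)$. The embeddings add $O(C)=O(P)$ parameters.

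**Case 3: $PD<N\le PL$ and $M^2\le C^2PD$.** Here $D<L\le P<N$. Put

$$\lambda=\min\{D,M\},\qquad k=M/\lambda\le T,\qquad C'=\min\{C,k\},\qquad w=k/C'.$$

Each window is now a slice. We claim that

$$w^2\lambda\le P.\tag{6}$$

This is clear if $w=1$. If $w>1$, then $\lambda=D$ and $C'=C$, so $w^2\lambda=M^2/(C^2D)\le P$.

*Chunks.* For $0\le j<C'$, chunk $j$ holds the parameters of part (b) with indices $jw,\dots,jw+w-1$. Take the chunk length $c$ to be a large constant times $w+\lceil\lambda/C'\rceil$. The other $O(\lambda)$ parameters fill $C''=O(1+\lambda/c)=O(C')$ further chunks, numbered from $C'$. Chunk $C'$ contains the biases that load $x$.

The embedding of chunk $j$ is $(j,\beta,\beta')$, where $\beta=[j<C']$ and $\beta'=[j=C']$. The hypernetwork carries $x$ and the embedding through its layers. It performs the next two stages for all $\nu$ in parallel. They need to be correct only when $j<C'$ and $\nu$ is active at $x$.

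*Retrieval.* Compute the address $p$ obtained by adding $jw\lambda$ to the first address of the slice of $(x,\nu)$. Chunk $j$ needs the block of length $w\lambda$ that starts at $p$.

Put $\mu=\max\{L,w\lambda\}\le N$. Store every block of length $\mu$ as $\mu/L$ words for blocks of length $L$. A table indexed by $\lfloor p/\mu\rfloor$ retrieves these words. Its size is

$$O\big((N/\mu)(\mu/L)\big)=O(N/L)=O(P).$$

If $\mu>w\lambda$, only one word is retrieved. In that case, pop it $\gamma(p\bmod\mu)$ times by a conditional loop with $O(L)$ steps. In either case we now have words for the blocks of length $\min\{L,w\lambda\}$ that tile the required block.

*Splitting.* Suppose that the current blocks have length $\lambda'>\lambda$. There are $w\lambda/\lambda'$ words. Duplicate each one, and pop all the copies $\gamma\lambda'/2$ times in parallel. Each original is a word for the first half of its block, and each copy is a word for the second half.

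This stage has width $O(w\lambda/\lambda')$ and depth $O(\lambda')$, and hence size $O(w^2\lambda^2/\lambda')$. Repeat it until the blocks have length $\lambda$. Both sums over $\lambda'$ are geometric. The total depth is $O(L)$, and the total size is $O(w^2\lambda)=O(P)$ by (6).

*Output.* Gate the words and $j$ by $\beta$, and gate $x$ by $\beta'$. The last hidden layer holds these quantities and $\beta$. It also holds the neurons $\sigma(j-j')$ for $C'-1\le j'\le C'+C''-2$. These neurons vanish for $j<C'$, and their linear combinations take arbitrary prescribed values on the other $C''$ chunk numbers.

An affine map of this layer therefore produces every chunk. Incorrect words for a $\nu$ that is inactive at $x$ affect only the numbers $\omega_{\nu,\cdot}$, which Lemma 4 permits.

The last hidden layer has width $O(w+C'')$. Its predecessor has width $O(w)$, and $w\le c\lesssim w+\lambda$. The last two layers thus have size

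$$O((w+C'')c)=O(wc+\lambda)=O(w^2\lambda)=O(P).$$

The embeddings add $O(C')=O(P)$ parameters.

In all three cases, only the values of the learnable parameters depend on $\mathcal O$. ∎

*Proof of the upper bounds in Theorems 1 and 2.* It suffices to treat $q=\infty$.

We first remove the constant factor in the number of chunks. To merge $s$ chunks into one, run $s$ copies of the hypernetwork side by side and concatenate the embeddings, padding the last group if necessary. This keeps the depth and multiplies the learnable parameters by at most $s^2$. So Lemma 5 holds with at most $C$ chunks, and with the other four budgets multiplied by a constant $a_1$.

Now take budgets as in Theorem 2, and let $\lfloor s\rfloor_2$ be the largest power of two not exceeding $s$. Put

$$P_1=\lfloor P/a_1\rfloor_2,\qquad L_1=\lfloor L/a_1\rfloor_2,\qquad C_1=\min\{\lfloor C\rfloor_2,P_1\},$$

$$T_1=\min\{\lfloor T/a_1\rfloor_2,\,C_1P_1\},\qquad D_1=\min\{\lfloor D/a_1\rfloor_2,\,T_1\}.$$

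If $a$ is large enough, these budgets satisfy (1), $L_1\ge\log P_1$ and $D_1\ge2\log T_1$. Each is within a constant factor of the original one. Hence $\mathcal Q_1=\mathcal Q(P_1,T_1,C_1,L_1,D_1)\asymp\mathcal Q$.

If $\mathcal Q_1<16r$, the zero function has error at most $1\lesssim\rho$. Otherwise, let $Q$ be the largest power of four not exceeding $\mathcal Q_1$. Lemma 5 gives error $O(Q^{-r})=O(\rho)$ within the original budgets. This proves Theorem 2.

For Theorem 1, take $L=P$ and $D=T$. Since $T\le P^2$, both depth conditions hold once $T$ exceeds a constant. For bounded $T$, the zero function again suffices. ∎

## D Proofs for Section 5

*Proof of Corollary 1.* Put $Q=\lceil\epsilon^{-1/r}\rceil$. By Theorems 1 and 2, condition (2) decides whether accuracy $\epsilon$ is attainable. It does so up to constant factors in the first two rows, and up to logarithmic factors in the last two. The plain column has $C=1$, and the chunked column has $C=P$.

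- In row 1, take $L=P$ and $D=T=CP$. The condition becomes $N\lesssim CP^2$.
- In row 2, take $L=P$ and $D=T\asymp\sqrt M$. The condition becomes $P\gtrsim\min\{N/\sqrt M,\ \max\{\sqrt N,M^{3/2}/C^2\}\}$.
- In row 3, take $L=P$ and ignore logarithms. The condition becomes $T\gtrsim M$ and $P\gtrsim\min\{N,\ \max\{\sqrt N,M^2/C^2\}\}$.
- In row 4, again ignoring logarithms, both alternatives require $P\gtrsim N$. This is also sufficient, with $T\asymp M$.

Solving for $P$ gives the table. The resulting orders are compatible with $T\le CP$.

DeepONet, Shift-DeepONet and NOMAD evaluate at most $P$ ReLU neurons per pair $(x,y)$. With the earlier signs fixed, every pre-activation and the output are polynomials of degree $O(P)$ in the parameters. The first count in the proof of Lemma 1 gives $\log\Pi\lesssim P(P+\log N)$. Applying Lemma 3 with $Q\asymp\epsilon^{-1/r}$ gives $P\gtrsim\epsilon^{-n/(2r)}$. ∎

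*Proof of Theorem 3.* Choose $x$ and a segment in $[-1,1]^d$ along which the second derivative of $\mathcal O(x,\cdot)$ is bounded away from zero. The target has at most $CP$ neurons, and each activation pattern occupies an interval of this segment. The target is therefore affine on a subinterval of length $\gtrsim2^{-CP}$. Its error there is $\gtrsim4^{-CP}$.

For the upper bound, load $x$ through biases and evaluate $\mathcal O$ with $O(1)$ loops (3), each of $CP$ rounds. The error is $O(4^{-CP})$. Put the $O(1)$ other steps in one chunk, and each group of $P$ rounds in a chunk of its own. There are $O(C)$ chunks of length $O(P)$, and they are of boundedly many kinds.

Use one-hot embeddings of the kinds. As in Case 2, each chunk is an affine function of its embedding and of the gated input $x$. The hypernetwork has size $O(P)$, and its parameters lie in a finite set determined by $\mathcal O$. Finally, merge chunks and reduce the budgets by constant factors as in Appendix C.4. The only new parameter value this introduces is zero. ∎
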